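\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}

\begin{document}

\title{Remote State Estimation over Markov Fading Channels with Partial Knowledge of Drops:\\ A Log-Squared Law for the Packet Length\\ near the Stability Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smart sensor with real-valued packets keeps a remote estimator mean-square stable over a Markov fading channel exactly when $\rho^2(\bA)\rho(\bD\bM)<1$. We ask how long a finite packet must be when this product equals $e^{-\epsilon}$ and $\epsilon\to0$. The sensor sees past channel states and gets no other feedback. We assume irreducibility of the channel and of its lossy states, shared randomness, and subdominant plant modes that stay away from the boundary. There are exactly three regimes, and one relative entropy computed from $\bD\bM$ selects among them. If the states say nothing about long blackouts, the least packet length has order $\epsilon^{-1}\ln(1/\epsilon)$. If they reveal every drop, it has order $\ln(1/\epsilon)$. These two extremes are essentially known. Our main result is that in every other case the length has order $\ln^2(1/\epsilon)$. The explicit upper and lower constants differ by a factor of less than $1.83$. The same law holds for independent drops with any imperfect but informative memoryless acknowledgment. Thus arbitrarily weak knowledge of the drops shortens the packets exponentially, and arbitrarily rare acknowledgment errors square the length needed with perfect ones.
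\end{abstract}

\section{Introduction}

\subsection{Motivation}
Liu, Quevedo, Li, Johansson and Vucetic~\cite{liu} found the exact stability condition for a smart sensor on a Markov fading channel:
\begin{equation}\label{eq:liu}
\rho^2(\bA)\rho(\bD\bM)<1 .
\end{equation}
Here $\bA$ is the plant matrix, $\bM$ is the transition matrix of the channel, and $\bD$ holds the drop probabilities. Their sensor has channel state information (CSI), but uses neither CSI nor acknowledgments. It needs neither, because a packet holds a real vector and one reception repairs a blackout of any length.

A finite packet cannot do that. After a long blackout the estimator needs many packets, and what it needs first depends on where it lost track. Acknowledgments would tell the sensor. CSI tells it only how likely each packet was to be lost. We study the resulting question: how long must the packets be for \eqref{eq:liu} to remain nearly the true stability limit?

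\subsection{Related Works}
Work on finite packets falls mainly into two groups, according to what the sensor knows about the drops.

In the \textbf{acknowledged scenario}, it knows them exactly. The data-rate theorem of Nair and Evans~\cite{nair} was extended to Markov losses in~\cite{you} and to Markov rate processes in~\cite{minero}. For scalar plants the conditions are exact, and they approach \eqref{eq:liu} exponentially fast in the packet length $R$.

In the \textbf{feedback-free scenario}, it knows nothing about them. Sahai and Mitter~\cite{sm1,sm2,sm3} reduced control and estimation of unstable plants to anytime coding. Sukhavasi and Hassibi~\cite{sh} gave linear anytime codes for erasure channels. On a memoryless channel without feedback, the sphere-packing exponent limits the reliability with delay~\cite{pinsker,sahai}. The ideal limit is then approached only at speed $(\ln R)/R$.

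Less is known between these scenarios. Unreliable feedback is studied in~\cite{sahai2} for a receiver that codes its feedback messages, and in~\cite{soleymani} for real-valued packets. The multi-channel extension~\cite{liu2} of \eqref{eq:liu} also uses real-valued packets. We know of no earlier result that determines the order of the packet length when the sensor has only CSI or uncoded noisy acknowledgments.

Our proofs borrow several ideas. The code uses Page's change detector~\cite{page} and nested coding windows as in~\cite{ewf}. The converse uses the entropy argument behind priority encoding~\cite{han,pet}, together with the device of revealing the past to the decoder~\cite{pinsker,sahai} (see also~\cite{khisti}). The reduction from estimation to bit streams follows~\cite{sm3}.

\subsection{Contributions}
Write $\rho^2(\bA)\rho(\bD\bM)=e^{-\epsilon}$. Under the assumptions of Section~\ref{sec:sys}, we obtain the following results.
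\begin{enumerate}
\item We determine the order of the least packet length as $\epsilon\to0$, with the subdominant modes kept away from the boundary. It is $\ln^2(1/\epsilon)$ whenever the channel states carry some, but not all, information about blackouts. We bound the leading constant to within a factor $2/\ln3$. Its exact value is left open.
\item We construct a random code that attains this order. The sensor estimates when a possible blackout began and places its coding windows geometrically from that slot. The estimator needs no CSI.
\item For channels whose states do not reveal every drop, we give an explicit lower bound on the packet length at every margin $\epsilon>0$. It covers all nonlinear and randomized schemes, even if both ends know all channel states in advance.
\end{enumerate}

\subsection{Outline and Notations}
Section~\ref{sec:sys} gives the model and Section~\ref{sec:main} the results. Section~\ref{sec:analysis} collects the lemmas used in the proofs of Section~\ref{sec:proof}. Section~\ref{sec:num} evaluates the constants and Section~\ref{sec:con} concludes.

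\emph{Notations:} $\rho(\cdot)$ is the spectral radius and $|\cdot|$ is the Euclidean norm or the size of a set. Information is measured in nats. $\mathsf H$ is entropy, $\mathsf H_{\rm d}$ is differential entropy, and $\mathsf H_{\rm b}$ is the binary entropy function. We write $x^+=\max\{x,0\}$. Intervals of slots contain integers only. The value of a constant $C$ may change from line to line.

\section{System Model}\label{sec:sys}

\subsection{Process Model and Smart Sensor}
The plant is
\begin{equation}
\bx_{t+1}=\bA\bx_t+\mathbf w_t,\qquad \mathbf y_t=\mathbf C\bx_t+\mathbf v_t ,
\end{equation}
with $\bx_t\in\mathbb R^n$. The vectors $\bx_0,\mathbf w_t,\mathbf v_t$ are independent, zero-mean and Gaussian. The noise covariances are $\mathbf W\succeq0$ and $\mathbf V\succ0$.

\begin{assumption}\label{as:plant}\normalfont
$(\bA,\mathbf C)$ is observable, $(\bA,\sqrt{\mathbf W})$ is controllable, and $\rho(\bA)>1$.
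\end{assumption}

The sensor can compute the Kalman estimate $\hat\bx^s_t=\E[\bx_t\mid\mathbf y_1,\dots,\mathbf y_t]$, whose error has bounded covariance. It obeys
\begin{equation}\label{eq:kf}
\hat\bx^s_t=\bA\hat\bx^s_{t-1}+\boldsymbol\nu_t,\qquad \hat\bx^s_0=\mathbf 0,
\end{equation}
where the $\boldsymbol\nu_t$ are independent zero-mean Gaussian vectors with bounded covariances. Let $m$ be the number of eigenvalues of $\bA$ of modulus $\rho(\bA)$, counted with algebraic multiplicity.

\subsection{Wireless Channel}
The channel state $h_t\in\{1,\dots,M\}$, $t\ge1$, is a stationary Markov chain with row-stochastic transition matrix $\bM=[p_{ij}]$. Given the whole path $h$, packets are dropped independently, with probability $d_{h_t}$ in slot $t$. The channel is independent of the plant. Put $\bD=\mathrm{diag}\{d_1,\dots,d_M\}$ and $\mathcal L=\{i:d_i>0\}$.

\begin{assumption}\label{as:ch}\normalfont
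$\bM$ is irreducible, its restriction to $\mathcal L\times\mathcal L$ is irreducible and nonzero, and $\bD\ne\bI$.
\end{assumption}

The second condition follows from the first if all $d_i$ are positive. Define
\begin{equation}
\theta=-\ln\rho(\bD\bM)\in(0,\infty).
\end{equation}
Let $(l_i)$ and $(r_i)$ be the positive left and right Perron vectors of $\bD\bM$ restricted to $\mathcal L$, scaled so that $\mu_i=l_ir_i$ sums to one. We define the \emph{warning rate} of the channel as
\begin{equation}\label{eq:kappa}
\kappa=\sum_{i\in\mathcal L}\mu_i\ln\frac{d_i}{\rho(\bD\bM)} .
\end{equation}

To interpret it, consider the \emph{blackout chain} on $\mathcal L$, with transition probabilities
\begin{equation}\label{eq:twist}
\tilde p_{ij}=e^{\theta}d_i\,p_{ij}\,r_j/r_i .
\end{equation}
This chain describes the states during a long run of drops. Its stationary law is $\mu$, and $\kappa=\sum_{i,j}\mu_i\tilde p_{ij}\ln(\tilde p_{ij}/p_{ij})$. So $\kappa$ is the relative entropy rate at which the states give evidence of a blackout. It follows that $0\le\kappa\le\theta$. Moreover, $\kappa=0$ if and only if the blackout chain is the original chain, and $\kappa=\theta$ if and only if every $d_i$ is $0$ or $1$.

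\subsection{Remote Estimation and Stability Criteria}
The two ends share randomness $\omega$ that is independent of the plant and the channel. In slot $t$ the sensor sends a packet $c_t$ from a fixed finite alphabet $\mathcal C$. The packet is a function of $\omega$, $\mathbf y_1,\dots,\mathbf y_t$ and $h_1,\dots,h_{t-1}$. Its \emph{length} is $R=\ln|\mathcal C|$.

The estimate $\hat\bx_t$ is a function of $\omega$ and of the packets received up to slot $t$, with their slot numbers. The one-slot delay of~\cite{liu} would not affect stability, since one can then use $\bA\hat\bx_{t-1}$.

\begin{definition}\normalfont
A scheme is \emph{mean-square stable} if
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E|\bx_t-\hat\bx_t|^2<\infty .
\]
$R^*$ denotes the least packet length of a stable scheme.
\end{definition}

We consider plants that satisfy \eqref{eq:liu}, and set
\begin{equation}
\epsilon=\theta-2\ln\rho(\bA)>0,\qquad \ell=\ln(1/\epsilon).
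\end{equation}

\section{Main Results}\label{sec:main}

\subsection{The Packet Length near the Stability Boundary}

\begin{theorem}\label{thm:main}\normalfont
Fix a channel satisfying Assumption~\ref{as:ch}, integers $1\le m\le n$, and $\lambda\in[1,e^{\theta/2})$. Consider plants of order $n$ that satisfy Assumption~\ref{as:plant}, have $m$ eigenvalues of modulus $\rho(\bA)$, and have all other eigenvalues of modulus at most $\lambda$. Put $a=m\theta/2$. As $\epsilon\to0$, the following hold uniformly over these plants.

(i) If $\kappa=0$, then $R^*=(a+o(1))\,\ell/\epsilon$.

(ii) If $0<\kappa<\theta$, then
\begin{equation}\label{eq:main}
\frac{a}{2\kappa}-o(1)\;\le\;\frac{R^*}{\ell^2}\;\le\;\frac{1}{2\ln(1+\kappa/a)}+o(1).
\end{equation}

(iii) If $\kappa=\theta$, then $R^*=\Theta(\ell)$.

The lower bounds remain valid if both ends know the whole path $h$ in advance. The upper bounds are attained with $\sup_t\E|\bx_t-\hat\bx_t|^2<\infty$.
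\end{theorem}

One such family is $\bA=e^{-\epsilon/2}\bA_*$, where $\bA_*$ lies on the boundary of \eqref{eq:liu}. In terms of $R$, the part of the stability region lost to finite packets shrinks like $(\ln R)/R$, $e^{-\Theta(\sqrt R)}$ and $e^{-\Theta(R)}$ in the three cases.

\begin{remark}
Case (ii) is the new result. Cases (i) and (iii) are essentially the two known scenarios of Section~I-B, and we prove them to complete the classification. With $x=\kappa/a<2/m$, the ratio of the two constants in \eqref{eq:main} is $x/\ln(1+x)<2/\ln3<1.83$. It tends to $1$ as $\kappa/a\to0$.
\end{remark}

\begin{corollary}[Special Case I: fading]\label{cor:fading}\normalfont
Let $\bM$ be irreducible with all $p_{ii}>0$, and let $0<d_i<1$ for all $i$. For the plants of Theorem~\ref{thm:main}, $R^*=\Theta(\ell/\epsilon)$ if all $d_i$ are equal, and $R^*=\Theta(\ell^2)$ otherwise.
\end{corollary}

\begin{remark}
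Condition \eqref{eq:liu} does not distinguish a fading channel from a static one with the same $\rho(\bD\bM)$. Close to the boundary, the fading channel of Corollary~\ref{cor:fading} needs exponentially shorter packets, however slight the fading is.
\end{remark}

\begin{corollary}[Special Case II: noisy acknowledgments]\label{cor:ack}\normalfont
Let packets be dropped independently with probability $d\in(0,1)$. After each slot the sensor, and only the sensor, sees a symbol from a finite set. It is drawn afresh from $P_0$ after a drop and from $P_1$ after a reception. Then Theorem~\ref{thm:main} applies with $\theta=\ln(1/d)$ and
\[
\kappa=\sum_iP_0(i)\ln\frac{P_0(i)}{dP_0(i)+(1-d)P_1(i)} .
\]
Case (i) occurs if $P_0=P_1$, case (iii) if their supports are disjoint, and case (ii) otherwise.
\end{corollary}

\begin{remark}
A scheme that ignores these symbols falls under case (i). Hence, in case (ii) of Corollary~\ref{cor:ack}, our code needs exponentially shorter packets than every feedback-free code.
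\end{remark}

\subsection{Lower and Upper Bounds on the Packet Length}
Suppose $\kappa<\theta$, so that $\mathcal L'=\{i:0<d_i<1\}$ is not empty. Put $\phi=\sum_{i\in\mathcal L'}\mu_i$ and
\begin{equation}\label{eq:psi}
\psi(q)=\phi\,\mathsf H_{\rm b}(q)+q\sum_{i\in\mathcal L'}\mu_i\ln\frac{1-d_i}{d_i}.
\end{equation}
This strictly concave function rises from $\psi(0)=0$ to a maximum $\psi^*$ inside $(0,1)$. Let $\psi^{-1}$ be the inverse of the rising branch, with $\psi^{-1}(x)=\infty$ for $x\ge\psi^*$.

\begin{proposition}[Lower bound]\label{prop:low}\normalfont
Let Assumptions~\ref{as:plant} and~\ref{as:ch} hold, with $\kappa<\theta$ and $\epsilon>0$. Every stable scheme satisfies
\begin{equation}\label{eq:low}
R\ge\frac{m\ln\rho(\bA)}{\phi}\int_0^1\frac{\mathrm dy}{\psi^{-1}\!\left(\epsilon+\frac{\kappa y}{1-y}\right)},
\end{equation}
even if both ends know $h$ in advance.
\end{proposition}

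The upper bound is a statement about bit streams. A \emph{stream of rate $a$} is a sequence of bit strings $z_1,z_2,\dots$ such that $z_1,\dots,z_t$ have $\lfloor at/\ln2\rfloor$ bits in total. Any $k$ consecutive strings thus take at most $2e^{ak}$ values. A \emph{code} forms $c_t$ from $\omega$, $z_1,\dots,z_t$ and $h_1,\dots,h_{t-1}$. At time $t$ its decoder outputs an index $U_t\le t+1$ and the strings $z_1,\dots,z_{U_t-1}$, always correctly.

\begin{definition}\normalfont
A code has \emph{delay exponent} $\alpha$ if there is a $C$ such that $\Prob[U_t=u]\le Ce^{-\alpha(t-u)}$ for every stream and all $u\le t+1$.
\end{definition}

\begin{proposition}[Upper bound]\label{prop:up}\normalfont
Let Assumption~\ref{as:ch} hold with $\kappa>0$. Fix $a>0$ and $b\in(1,1+\kappa/a)$. For all small $\epsilon>0$ there is a code of rate $a$ with delay exponent $\theta-\epsilon/2$ and packet length
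\[
R=\frac{\ell^2}{2\ln b}+O(\ell^{3/2}).
\]
\end{proposition}

\begin{remark}
The two factors of $\ell$ have different sources. The channel states tell the sensor roughly when a blackout began. They do not tell it what fraction of the packets has slipped through since then. That fraction matters on about $\ell$ geometric scales between $\epsilon$ and $1$, and serving one scale costs up to about $\ell$ nats.
\end{remark}

\section{Analysis of Blackouts and Decoding Delays}\label{sec:analysis}
Assumptions~\ref{as:plant} and~\ref{as:ch} are in force from now on.

\subsection{Products along the Channel Path}

\begin{lemma}\label{lem:prod}\normalfont
(i) There is a $C_0\ge1$ such that for all $u\le t$, all states $i$ and all numbers $\xi_s\ge0$,
\[
\E\Big[\prod_{s=u}^t(d_{h_s}+\xi_s)\,\Big|\,h_u=i\Big]\le C_0\,e^{-\theta(t-u+1)+C_0\sum_{s=u}^t\xi_s}.
\]
(ii) For a positive function $F$ of the state, $\E\prod_{s=u}^{u+k-1}F(h_s)$ lies within constant factors of $\rho^k(\mathrm{diag}\{F\}\bM)$.
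\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The next lemma provides the test with which the sensor detects a blackout. False alarms decay at almost the warning rate, and missed blackouts are exponentially rarer than blackouts.

\begin{lemma}\label{lem:test}\normalfont
Let $0<\kappa'<\kappa$. There are a real function $g$ of the state and constants $\xi_*,\tau,C>0$ such that $G_t=\sum_{s<t}g(h_s)$ satisfies, for all $u\ge1$ and $k\ge0$,
\begin{gather}
\Prob[G_{u+k}\ge G_u]\le Ce^{-\kappa'k},\label{eq:false}\\
\E\Big[\mathbf 1\{G_{u+k}\le G_u\}\prod_{s=u}^{u+k-1}(d_{h_s}+\xi_*)\Big]\le Ce^{-(\theta+\tau)k}.\label{eq:miss}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Streams and Estimates}
The following two lemmas use standard arguments~\cite{sm3,sahai}. We prove them in the form needed here.

\begin{lemma}\label{lem:source}\normalfont
Let $\bPi\in\mathbb R^{k\times n}$ satisfy $\bPi\bA=\bLa\bPi$, and let $\lambda\ge\max\{1,\rho(\bLa)\}$. Suppose a code of packet length $R$ has rate $a>k\ln\lambda$ and delay exponent $\alpha>2\ln\lambda$. Then $\bPi\bx_t$ can be estimated with packets of length $R$ and a mean-square error bounded in $t$.
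\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{lemma}\label{lem:plain}\normalfont
Fix a rate $a>0$.

(i) For every integer $K\ge1$ and every $\sigma\in(0,1]$, there is a code of length $\ln K$ with delay exponent $\theta-\sigma a-C_0K^{-\sigma}$.

(ii) If every $d_i$ is $0$ or $1$, then as $\epsilon\to0$ there is a code of length $O(\ell)$ with delay exponent $\theta-\epsilon/2$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of Proposition~\ref{prop:low}}
We imagine many receivers that sample the same packets at different small densities. Stability forces each of them to learn one more stretch of the trajectory, and an entropy inequality adds up these demands.

Write $\rho=\rho(\bA)$. Choose a real $m\times n$ matrix $\bPi$ of full rank with $\bPi\bA=\bLa\bPi$, where all eigenvalues of $\bLa$ have modulus $\rho$. Put $\boldsymbol\zeta_t=\bPi\bx_t$ and $\mathbf e_t=\bx_t-\hat\bx_t$.

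By stability there is a $B$ such that $\E|\mathbf e_t|^2\le B$ for infinitely many $t$. Given $T$, take such a time $t\ge T$ and shift the time labels so that it is called $T$. We work on the window $[1,T]$. All error terms refer to $T\to\infty$ and do not depend on where the window lies.

Let $\mathcal F_v$ be generated by $\omega$, the whole path $h$, and all $\bx_s,\mathbf y_s$ with $s\le v$. The packets up to slot $v$ are $\mathcal F_v$-measurable. Given $\mathcal F_v$, the vector $\boldsymbol\zeta_{v+k}$ is Gaussian with covariance
\[
\boldsymbol\Sigma_k=\sum_{j=0}^{k-1}\bLa^j\bPi\mathbf W\bPi^\top(\bLa^j)^\top .
\]
By controllability $\boldsymbol\Sigma_n\succ0$, and $\boldsymbol\Sigma_k\succeq\bLa^{k-n}\boldsymbol\Sigma_n(\bLa^{k-n})^\top$ for $k\ge n$. Hence
\begin{equation}\label{eq:prior}
\mathsf H_{\rm d}(\boldsymbol\zeta_{v+k}\mid\mathcal F_v)\ge km\ln\rho-C,\qquad k\ge n .
\end{equation}

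\emph{Step 1: sampling the packets.}
Change the law of $h$ so that on the window it is the stationary blackout chain \eqref{eq:twist}. Keep the conditional law of the remaining states given the window, and keep the laws of the plant and of $\omega$. All entropies below refer to this new law, under which \eqref{eq:prior} still holds.

Call a slot of the window \emph{usable} if its state is in $\mathcal L'$. The expected number of usable slots is $\phi T$. For $q\in(0,1)$, let $S_q$ contain each usable slot independently with probability $q$, and put
\[
H_v(q)=\mathsf H\big((c_s)_{s\in S_q}\mid S_q,\mathcal F_v\big).
\]
By the chain rule, $H_v(q)/q$ is the expected sum, over usable slots $s$, of the entropy of $c_s$ given $\mathcal F_v$ and the packets sampled before $s$. The sets $S_q$ can be coupled so that they grow with $q$, and conditioning reduces entropy. Therefore
\begin{equation}\label{eq:han}
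\phi TR\ge\frac{H_v(q)}q\ge\frac{H_v(q')}{q'},\qquad q\le q' .
\end{equation}

\emph{Step 2: one receiver.}
Let $0\le y<y'<1$ and $q\in(0,1)$ satisfy
\begin{equation}\label{eq:cond}
\psi(q)\ge\epsilon+\frac{\kappa y+\theta(y'-y)}{1-y}.
\end{equation}
Put $v=\lfloor yT\rfloor$ and $v'=\lfloor y'T\rfloor$. We claim that
\begin{equation}\label{eq:gain}
H_v(q)-H_{v'}(q)\ge(y'-y)\,Tm\ln\rho-o(T).
\end{equation}

Run the estimator on the following receptions. Up to slot $v$, draw the drops from their original law given $h$, using independent auxiliary randomness $\omega'$. In $(v,T]$, deliver exactly the packets in $S_q$. Let $Q$ be the resulting law of the system and $P$ the original law. Under $Q$, the estimate $\hat\bx_T$ is determined by $\mathcal F_v$, $\omega'$, $S_q$ and the sampled packets.

The packets do not depend on the drops. So $Z=\ln(\mathrm dQ/\mathrm dP)$ involves only the states and the drops. By \eqref{eq:twist}, the states contribute $\sum_{s=1}^T(\theta+\ln d_{h_s})+O(1)$, which has mean $\kappa$ per slot. A usable slot in $(v,T]$ with state $i$ contributes a bounded term with conditional mean
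\[
\ln\frac1{d_i}-\mathsf H_{\rm b}(q)-q\ln\frac{1-d_i}{d_i},
\]
and a slot with $d_i=1$ contributes nothing. Averaging over $\mu$ gives $\theta-\kappa-\psi(q)$ per slot. By the ergodic theorem, $Z/T$ converges in $L^1(Q)$ to
\[
\kappa y+(1-y)(\theta-\psi(q)).
\]
By \eqref{eq:cond}, this limit is at most $(1-y')(\theta-\epsilon)=2(1-y')\ln\rho$. Using $x^+\le e^x$, we get
\begin{align}
&\E_Q\big[\ln(1+|\mathbf e_T|^2)-2(T-v')\ln\rho\big]^+\notag\\
&\le\E_Q\big[(1+|\mathbf e_T|^2)e^{-Z}\big]+\E_Q\big[Z-2(T-v')\ln\rho\big]^+\notag\\
&\le1+B+o(T).\label{eq:small}
\end{align}

Now propagate the estimate back to time $v'$. The residual is
\begin{align*}
\boldsymbol\delta&=\boldsymbol\zeta_{v'}-\bLa^{-(T-v')}\bPi\hat\bx_T\\
&=\bLa^{-(T-v')}\bPi\mathbf e_T-\sum_{s=v'}^{T-1}\bLa^{v'-1-s}\bPi\mathbf w_s .
\end{align*}
We have $\|\bLa^{-k}\|\le Ck^m\rho^{-k}$ for $k\ge1$, and $\rho>1$. So the last sum has bounded second moment, and \eqref{eq:small} gives $\E_Q\ln(1+|\boldsymbol\delta|)=o(T)$. Comparison with the density proportional to $(1+|\boldsymbol\delta|)^{-m-1}$ yields
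\begin{multline*}
\mathsf H_{\rm d}\big(\boldsymbol\zeta_{v'}\mid\mathcal F_v,\omega',S_q,(c_s)_{s\in S_q}\big)\\
\le(m+1)\E_Q\ln(1+|\boldsymbol\delta|)+C=o(T).
\end{multline*}

Since $\boldsymbol\zeta_{v'}$ is $\mathcal F_{v'}$-measurable, the left side of \eqref{eq:gain} is at least the mutual information between $\boldsymbol\zeta_{v'}$ and the sampled packets, given $\mathcal F_v$ and $S_q$. Given $h$, the pair $(S_q,\omega')$ is independent of the plant and of $\omega$. Subtracting the last display from \eqref{eq:prior} therefore proves \eqref{eq:gain}.

\emph{Step 3: many receivers.}
Take $\bar y\in(0,1)$ with $\epsilon+\kappa\bar y/(1-\bar y)<\psi^*$. If there is none, \eqref{eq:low} is trivial. Divide $[0,\bar y]$ into equal steps, $y_k=k\Delta$, and set
\[
q_k=\psi^{-1}\Big(\epsilon+\frac{\kappa y_{k-1}+\theta\Delta}{1-y_{k-1}}\Big).
\]
For small $\Delta$ these numbers lie in $(0,1)$, increase with $k$, and satisfy \eqref{eq:cond} with $(y,y')=(y_{k-1},y_k)$. Let $v_k=\lfloor y_kT\rfloor$. By \eqref{eq:gain},
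\[
\frac{H_{v_{k-1}}(q_k)}{q_k}\ge\frac{\Delta Tm\ln\rho}{q_k}+\frac{H_{v_k}(q_k)}{q_k}-o(T).
\]
By \eqref{eq:han}, the last quotient is at least $H_{v_k}(q_{k+1})/q_{k+1}$, and for the final $k$ it is nonnegative. Summing over $k$ and letting $T\to\infty$ gives $\phi R\ge m\ln\rho\sum_k\Delta/q_k$. Let $\Delta\to0$ and take the supremum over $\bar y$. This proves \eqref{eq:low}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:up}}
Choose $\kappa'$ with $a(b-1)<\kappa'<\kappa$, and take $G_t,\xi_*,\tau$ from Lemma~\ref{lem:test}. Put
\[
\bar a=a+\ln2,\qquad\sigma=\min\{1,\tau/(4\bar a)\}.
\]
These choices, and the constants $C$ below, do not depend on $\epsilon$. Next put
\begin{gather*}
\eta=\epsilon/\ell,\qquad J=\lceil\log_b(1/\eta)\rceil,\\
K_j=\lceil\ell^2b^j\rceil\quad(0\le j<J),\qquad K_J=\lceil e^{\ell^{3/2}}\rceil .
\end{gather*}
We take $\epsilon$ so small that
\begin{equation}\label{eq:smalleps}
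\eta\le\tfrac12,\qquad K_0^{-\sigma}\le\xi_*,\qquad K_J^{-1}\le K_J^{-\sigma}\le\eta^2 .
\end{equation}

\emph{Step 1: the code.}
Call slot $s$ a \emph{restart} if $G_s\le G_{s'}$ for all $s'\le s$. Slot $1$ is a restart. The \emph{origin} $o_s$ is the last restart up to slot $s$. The sensor knows it in slot $s$, and
\begin{equation}\label{eq:min}
G_{o_s}=\min_{s'\le s}G_{s'}.
\end{equation}
Let $\bar z_s$ consist of $z_s$ and a flag that tells whether $s$ is a restart. Write $\bar z^{\,k}=(\bar z_1,\dots,\bar z_k)$.

The shared randomness supplies hash functions $f_{s,j}$, $0\le j\le J$, with $K_j$ values, and $f_{s,*}$ with $K_J$ values. All their values are independent and uniform. Packet $s$ consists of the \emph{header} $f_{s,*}(o_s)$ and the \emph{fields}
\begin{equation}\label{eq:fields}
f_{s,j}\big(\bar z^{\,E_j(s)}\big),\qquad E_j(s)=o_s+\lfloor b^{-j}(s-o_s)\rfloor ,
\end{equation}
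for $0\le j\le J$. Note that $E_0(s)=s$ whatever the origin is. The packet length is
\[
\sum_{j<J}\ln K_j+2\ln K_J=\frac{\ell^2}{2\ln b}+O(\ell^{3/2}).
\]

The flags determine the origins, so packet $s$ is a function of $\bar z^{\,s}$ and $\omega$. At time $t$ the decoder lists all sequences of strings and flags, with a restart in slot $1$, that reproduce the received packets. The true sequence is on the list. The decoder outputs the common prefix of the list, and $U_t$ is the first index beyond it.

\emph{Step 2: wrong origins.}
Fix a stream and $u\le t$, and put $N=t-u+1$. Condition on $h$ and write $o=o_t$.

If $U_t=u$, some listed sequence first differs from the truth at index $u$. We call it a rival and denote its origins by $o'_s$. If $o'_s=o$ for some $s$, then the rival has origin $o$ throughout $[o,s]$. Hence there is a $v$, with $\max\{u,o\}-1\le v\le t$, such that the rival has origin $o$ on $[\max\{u,o\},v]$ and a wrong origin throughout $(v,t]$. There are at most $N+1$ values of $v$.

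Let $\mathcal H_v$ be the event that some flag sequence agrees with the truth before $u$, has wrong origins throughout $(v,t]$, and matches every header received in $(v,t]$. Suppose $k$ packets are received there. The origins in those slots form a nondecreasing $k$-tuple with entries in $\{o_{u-1}\}\cup[u,t]$, where $o_{u-1}$ is omitted if $u=1$. By the series for $(1-\eta)^{-N-1}$, the number of such tuples is at most
\[
\binom{N+k}k\le\eta^{-k}(1-\eta)^{-N-1}\le\eta^{-k}e^{4\eta N}.
\]
A tuple of wrong origins matches with probability $K_J^{-k}\le\eta^{2k}$. Averaging over the drops gives
\begin{equation}\label{eq:header}
\Prob[\mathcal H_v\mid h]\le e^{4\eta N}\prod_{s=v+1}^t(d_{h_s}+\eta).
\end{equation}
Given $h$, this event depends only on the drops and hash functions of the slots in $(v,t]$. Events that concern disjoint sets of slots in this sense are conditionally independent.

\emph{Step 3: the case $o=u-w$ with $w\ge1$.}
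For $s\in[u,v]$ select the field
\[
j(s)=\min\big\{J,\lfloor\log_b((s-o)/w)\rfloor\big\}.
\]
Then $E_{j(s)}(s)\ge u$. Also $E_{j(s)}(s)<o+bw$ if $j(s)<J$, while $E_J(s)\le o+\eta(N+w)$.

On $[u,v]$ the rival has no restarts, so it uses the same endpoints as the truth. The part of it that enters the selected fields thus takes at most
\[
\Gamma_w=2\exp\big(a[(b-1)w+1+\eta(N+w)]\big)
\]
values. Each value differs from the truth at $u$. It therefore matches the selected field of slot $s$ with probability $1/K_{j(s)}$, independently across slots. So, given $h$, the probability that some value matches in all received slots of $[u,v]$ is at most
\begin{equation}\label{eq:post}
\Gamma_w\prod_{s=u}^v\big(d_{h_s}+1/K_{j(s)}\big).
\end{equation}
This bound is trivially valid if $[u,v]$ is empty. Each $j<J$ is selected in at most $wb^{j+1}$ slots, so
\begin{equation}\label{eq:sumxi}
\sum_{s=u}^v\frac1{K_{j(s)}}+\eta(t-v)\le\frac{Jbw}{\ell^2}+\eta N .
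\end{equation}

Multiply \eqref{eq:post} by \eqref{eq:header} and average over $h$. By \eqref{eq:min}, the event $o_t=u-w$ implies $G_u\ge G_{u-w}$, which concerns only states before $u$. We apply \eqref{eq:false} to it, and Lemma~\ref{lem:prod}(i) with \eqref{eq:sumxi} to the slots from $u$ on. After summing over $v$,
\begin{multline*}
\Prob[U_t=u,\ o_t=u-w]\le C(N+1)e^{-(\theta-C\eta)N}\\
\times\exp\Big(-w\Big[\kappa'-a(b-1)-a\eta-\frac{C_0Jb}{\ell^2}\Big]\Big).
\end{multline*}
Since $J=O(\ell)$, the bracket tends to $\kappa'-a(b-1)>0$ as $\epsilon\to0$. For small $\epsilon$ the sum over $w$ is thus at most $C(N+1)e^{-(\theta-C\eta)N}$.

\emph{Step 4: the case $o=u+w$ with $w\ge0$.}
In the received slots of $[u,o-1]$, the rival matches field $0$. Counting flags, its relevant part takes at most $2e^{\bar aw}$ values. We use the union bound and $\min\{1,x\}\le x^\sigma$, and then average over the drops. Given $h$, a match has probability at most
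\begin{equation}\label{eq:top}
2e^{\sigma\bar aw}\prod_{s=u}^{o-1}\big(d_{h_s}+K_0^{-\sigma}\big).
\end{equation}

In the received slots of $[o,v]$, the rival has the true origin and matches field $J$. The endpoint of this field lies in $[o,o+\eta N]$, so the field covers index $u$. By the same argument, a match has probability at most
\begin{equation}\label{eq:base}
2e^{\sigma\bar a(w+1+\eta N)}\prod_{s=o}^v\big(d_{h_s}+K_J^{-\sigma}\big).
\end{equation}

The events in \eqref{eq:top}, \eqref{eq:base} and \eqref{eq:header} concern disjoint slots, so their bounds multiply. By \eqref{eq:min}, $o_t=u+w$ implies $G_{u+w}\le G_u$. Using \eqref{eq:smalleps}, we apply \eqref{eq:miss} to the slots before $o$ and Lemma~\ref{lem:prod}(i) to the other $N-w$ slots. After summing over $v$,
\begin{multline*}
\Prob[U_t=u,\ o_t=u+w]\\
\le C(N+1)e^{-(\theta-C\eta)N}e^{-(\tau-2\sigma\bar a)w}.
\end{multline*}
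This is summable in $w$, because $2\sigma\bar a\le\tau/2$.

Steps 3 and 4 give $\Prob[U_t=u]\le C(N+1)e^{-(\theta-C\eta)N}$. For small $\epsilon$ we have $C\eta=C\epsilon/\ell\le\epsilon/4$, so the code has delay exponent $\theta-\epsilon/2$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Upper bounds.}
In suitable real coordinates $\bA$ has two diagonal blocks. The first carries the $m$ dominant eigenvalues. The second, if present, has spectral radius at most $\lambda$. We give each block its own part of the packet and apply Lemma~\ref{lem:source} to each.

For the second block we use rate $n\theta/2$. Since $2\ln\lambda<\theta$, Lemma~\ref{lem:plain}(i) gives a delay exponent above $2\ln\lambda$ with a length that does not depend on $\epsilon$.

For the first block we use rate $a=m\theta/2>m\ln\rho(\bA)$, and we need a delay exponent above $\theta-\epsilon$. In case (i), apply Lemma~\ref{lem:plain}(i) with
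\[
\sigma=\frac{\epsilon}{a}\Big(1-\frac2\ell\Big),\qquad K=\big\lceil(C_0\ell/\epsilon)^{1/\sigma}\big\rceil .
\]
The exponent is at least $\theta-\epsilon+\epsilon/\ell$, and $\ln K=(a+o(1))\ell/\epsilon$. In case (ii), apply Proposition~\ref{prop:up} with $b$ arbitrarily close to $1+\kappa/a$. In case (iii), apply Lemma~\ref{lem:plain}(ii).

\emph{Lower bounds in cases (i) and (ii).}
By \eqref{eq:psi}, $\psi(q)\sim\phi q\ln(1/q)$ as $q\to0$. Hence
\[
\frac1{\phi\,\psi^{-1}(x)}\sim\frac{\ln(1/x)}x\qquad(x\to0).
\]
Also $m\ln\rho(\bA)\to a$. If $\kappa=0$, the integrand in \eqref{eq:low} is constant, and $R^*\ge(a-o(1))\ell/\epsilon$.

If $0<\kappa<\theta$, substitute $x=\epsilon+\kappa y/(1-y)$, so that $\mathrm dy=(1-y)^2\,\mathrm dx/\kappa$ and $y\le x/\kappa$. For each $\delta>0$ there is then an $x_0\in(0,1)$ such that, for all small $\epsilon$,
\[
R^*\ge(1-\delta)\frac a\kappa\int_\epsilon^{x_0}\frac{\ln(1/x)}x\,\mathrm dx=(1-\delta)\frac{a(\ell^2-\ln^2x_0)}{2\kappa}.
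\]

\emph{Lower bound in case (iii).}
Here $h$ determines the drops. Use the window and notation of Section~V-A, but keep the original law. Let $k(h)$ be the number of receptions in the window. For each fixed $h$, \eqref{eq:prior} shows that $\boldsymbol\zeta_T$ has differential entropy at least $Tm\ln\rho-Rk(h)-C$, given $\mathcal F_0$ and the received packets. The Gaussian law maximizes entropy for a given second moment, so
\[
B\ge\E|\mathbf e_T|^2\ge C^{-1}\rho^{2T}\,\E\,\xi^{k(h)},\qquad\xi=e^{-2R/m}.
\]
Put $\varrho(\xi)=\rho((\bD+\xi(\bI-\bD))\bM)$. Letting $T\to\infty$, Lemma~\ref{lem:prod}(ii) gives $\theta+\ln\varrho(\xi)\le\epsilon$.

The function $\varrho$ is continuous and semialgebraic, with $\varrho(0)=e^{-\theta}$. It is strictly increasing by irreducibility. Its Puiseux expansion at $0$ therefore gives $c_1,c_2>0$, depending only on the channel, such that $\theta+\ln\varrho(\xi)\ge c_1\xi^{c_2}$ on $[0,1]$. Thus $R^*\ge m(\ell+\ln c_1)/(2c_2)$.

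All these bounds depend on the plant only through $n$, $m$, $\lambda$ and $\epsilon$, which gives the uniformity.\hfill$\square$

\subsection{Proofs of Corollaries~\ref{cor:fading} and~\ref{cor:ack}}
In Corollary~\ref{cor:fading}, $\kappa<\theta$ because $0<d_i<1$. If $\kappa=0$, then $\tilde p_{ii}=p_{ii}>0$, and \eqref{eq:twist} gives $d_i=e^{-\theta}$ for all $i$. Conversely, equal $d_i$ give $\kappa=0$ by \eqref{eq:kappa}.

In Corollary~\ref{cor:ack}, let $h_t$ be the symbol seen after slot $t$. These symbols are independent with law $\bar P=dP_0+(1-d)P_1$, and we discard symbols of probability zero. Given $h$, the drops are independent with $d_i=dP_0(i)/\bar P(i)$. Assumption~\ref{as:ch} holds. The matrix $\bD\bM$ has rank one and spectral radius $d$, with $l_i\propto\bar P(i)$ and $r_i\propto d_i$. Hence $\mu=P_0$, and \eqref{eq:kappa} is the stated formula. It vanishes exactly when $P_0=P_1$. All $d_i$ lie in $\{0,1\}$ exactly when the supports are disjoint.\hfill$\square$

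\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the two constants in \eqref{eq:main} for $m=1$. The first row is the two-state channel used in~\cite{liu}:
\[
\bM=\begin{bmatrix}0.1&0.9\\0.5&0.5\end{bmatrix},\qquad d_1=0.8,\qquad d_2=0.1 .
\]
For it, $\rho(\bD\bM)\approx0.2553$ and $\mu\approx(0.539,0.461)$, and the constants differ by $13\%$.

The other rows have independent drops with $d=0.1$. Each reception is acknowledged, and the acknowledgment reaches the sensor with probability $p$. Corollary~\ref{cor:ack} gives $\kappa=-\ln(1-0.9p)$.

\begin{table}[h]
\centering
\caption{Asymptotic bounds on $R^*/\ell^2$, in nats}\label{tab}
\begin{tabular}{lcccc}
\hline
Channel & $\theta$ & $\kappa$ & Lower & Upper\\
\hline
Fading channel of~\cite{liu} & 1.365 & 0.184 & 1.85 & 2.09\\
$p=0.01$ & 2.303 & 0.00904 & 63.7 & 63.9\\
$p=0.5$ & 2.303 & 0.598 & 0.96 & 1.20\\
$p=0.99$ & 2.303 & 2.216 & 0.26 & 0.47\\
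\hline
\end{tabular}
\end{table}

These values describe the limit $\epsilon\to0$. We have not optimized the lower-order terms of the code, so they should not be read as packet lengths at moderate margins.

\section{Conclusions}\label{sec:con}
Under the assumptions of Theorem~\ref{thm:main}, the warning rate $\kappa$ decides how much it costs to approach the limit $\rho^2(\bA)\rho(\bD\bM)<1$ with finite packets. Between no knowledge of the drops and full knowledge there is a single regime, in which the packet length has order $\ln^2(1/\epsilon)$. CSI has no effect on stability when packets are real-valued, but in this regime it gives the sensor most of the benefit of acknowledgments.

Two questions remain. We have not found the exact constant in \eqref{eq:main}. Also, our code uses shared randomness and exhaustive decoding, and it is open whether an explicit code with efficient decoding attains the same order.

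\section*{Appendix A: Proofs of Lemmas~\ref{lem:prod} and~\ref{lem:test}}
\emph{Lemma~\ref{lem:prod}.}
The rows of $\bD\bM$ outside $\mathcal L$ vanish. Extending $(l_i)$ by large enough positive entries outside $\mathcal L$ therefore gives a positive vector $\mathbf l$ with $\mathbf l^\top\bD\bM\le e^{-\theta}\mathbf l^\top$. Since also $\mathbf l^\top\bM\le C\mathbf l^\top$, we have
\[
\mathbf l^\top(\bD+\xi\bI)\bM\le e^{-\theta+Ce^\theta\xi}\,\mathbf l^\top,\qquad\xi\ge0 .
\]
The expectation in (i) is the $i$th row sum of $\prod_{s=u}^t(\bD+\xi_s\bI)\bM$. Iterating the inequality proves (i). For (ii), the matrix $\mathrm{diag}\{F\}\bM$ is irreducible, so the all-ones vector lies between two positive multiples of its right Perron vector.

\emph{Lemma~\ref{lem:test}.}
For $\xi>0$ put
\[
g(i)=\ln(d_i+\xi)-\ln\rho((\bD+\xi\bI)\bM)-\kappa' .
\]
As $\xi\to0$, $\sum_{i\in\mathcal L}\mu_ig(i)\to\kappa-\kappa'>0$. Fix $\xi$ so that this sum is positive. Since $\rho(\mathrm{diag}\{e^g\}\bM)=e^{-\kappa'}$, Markov's inequality and Lemma~\ref{lem:prod}(ii) give \eqref{eq:false}.

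The Perron root of $\bD\bM$ restricted to $\mathcal L$ is simple. Hence $\ln\rho(\mathrm{diag}\{e^{-\beta g}\}\bD\bM)$ has derivative $-\sum_i\mu_ig(i)<0$ at $\beta=0$, and is below $-\theta$ for some $\beta>0$. By continuity of the spectral radius, there are $\xi_*,\tau>0$ with
\[
\rho\big(\mathrm{diag}\{e^{-\beta g}\}(\bD+\xi_*\bI)\bM\big)\le e^{-\theta-\tau}.
\]
Bound the indicator in \eqref{eq:miss} by $e^{-\beta(G_{u+k}-G_u)}$ and apply Lemma~\ref{lem:prod}(ii).\hfill$\square$

\section*{Appendix B: Proof of Lemma~\ref{lem:source}}
Choose $\lambda_1>\lambda$ and $\delta>0$ such that $2\ln\lambda_1<\alpha$ and $a'=(1+\delta)k\ln\lambda_1<a$. Then $\|\bLa^j\|\le C\lambda_1^j$. Let $L$ be a block length, to be fixed below. Let $\boldsymbol\chi_j\in\mathbb Z^k$ be $\bPi\hat\bx^s_{jL}$ rounded to a nearest integer vector, so that $\boldsymbol\chi_0=\mathbf0$.

In slot $jL$ the sensor encodes $\boldsymbol\chi_j-\mathrm{round}(\bLa^L\boldsymbol\chi_{j-1})$. By \eqref{eq:kf}, the norm of this vector is at most $C\lambda_1^LX_j$, where
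\[
X_j=1+\sum_{i=0}^{L-1}\lambda_1^{i-L}|\boldsymbol\nu_{jL-i}| .
\]
The $X_j$ are independent, and each of their moments is bounded uniformly in $j$ and $L$. By Kraft's inequality, $\mathbb Z^k$ has a binary prefix code that spends at most $(1+\delta)k\ln(1+|\mathbf u|)+C$ nats on $\mathbf u$. So codeword $j$ has at most
\[
Y_j=a'L+C(1+\ln X_j)
\]
nats, and $\E e^{4Y_j}\le C_1e^{4a'L}$ with $C_1$ independent of $j$ and $L$. Fix $L$ so that $C_1e^{-4(a-a')L}\le1/2$.

The codewords enter a first-in first-out buffer. Its output, padded when the buffer is empty, is a stream of rate $a$. The stream can be parsed because the arrival slots are known and the code is prefix-free.

Suppose codeword $j$ has not left the buffer by the end of slot $(j+j')L$. Looking at the start of its busy period, we find an $i\le j$ with
\[
Y_i+\dots+Y_j\ge aL(j+j'-i)-\ln2 .
\]
A Chernoff bound with parameter $4$, summed over $i$, shows that this has probability at most $Ce^{-4aLj'}$. Let $j(u)$ be the last codeword completed in $z_1,\dots,z_{u-1}$, or $0$ if there is none. If $j(u)=j$, then $jL<u$ and codeword $j+1$ is not complete by slot $u-1$. Hence
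\[
\Prob[j(u)=j]\le Ce^{-4a(u-jL)}.
\]

For $u\le t+1$, let $\mathbf e_{t,u}=\bPi\bx_t-\bLa^{t-j(u)L}\boldsymbol\chi_{j(u)}$. For a fixed index $j$ in place of $j(u)$, \eqref{eq:kf} shows that this error has fourth moment at most $C\lambda_1^{4(t-jL)}$. Since $a>\ln\lambda_1$, the Cauchy--Schwarz inequality gives
\[
\E|\mathbf e_{t,u}|^2\le C\sum_{j:\,jL<u}\lambda_1^{2(t-jL)}e^{-2a(u-jL)}\le C\lambda_1^{2(t-u)}.
\]

Send the stream with the given code, and let the estimator use $u=U_t$. The delay bound holds for every stream, and the plant is independent of the channel and of $\omega$. Conditioning on the plant, we obtain
\[
\E|\mathbf e_{t,U_t}|^2\le C\sum_{u\le t+1}e^{-\alpha(t-u)}\lambda_1^{2(t-u)},
\]
which is bounded in $t$.\hfill$\square$

\section*{Appendix C: Proof of Lemma~\ref{lem:plain}}
(i) Let $c_s$ be a uniform random hash of $(z_1,\dots,z_s)$ with $K$ values, independent across slots. The decoder outputs the common prefix of all consistent streams. Put $N=t-u+1$. At most $2e^{aN}$ sequences first differ from the truth at $u$. If $k$ packets arrive in $[u,t]$, some such sequence is consistent with probability at most
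\[
\min\{1,2e^{aN}K^{-k}\}\le2e^{\sigma aN}K^{-\sigma k}.
\]
Average over the drops and apply Lemma~\ref{lem:prod}(i).

(ii) The sensor now knows the past drops. It sends the $B$ oldest undelivered bits, with padding if fewer are waiting. Let $U_t$ be the first string not completely delivered by the end of slot $t$.

Suppose $U_t=u\le t$. Let $v\le u$ be the last slot such that the queue was empty at the end of slot $v-1$. Each of the $k$ receptions in $[v,t]$ carried $B$ bits of $z_v,\dots,z_u$. So $2^{Bk}\le2e^{a(u-v+1)}$. Put $\beta=\theta/(2a)$ and choose $B=O(\ell)$ with $C_02^{-\beta B}\le\epsilon/2$. Markov's inequality and Lemma~\ref{lem:prod}(i) give
\[
\Prob[U_t=u]\le C\sum_{v\le u}e^{\theta(u-v)/2}e^{-(\theta-\epsilon/2)(t-v)}.
\]
For $\epsilon<\theta$ this is at most $Ce^{-(\theta-\epsilon/2)(t-u)}$.\hfill$\square$

\end{document}
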